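# The Oracle Complexity of Block Coordinate Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerated coordinate descent extends to nonsmooth convex functions that have smooth approximations with small block Lipschitz constants. We ask whether such approximations, when they exist, can be evaluated from values and subgradients of the function. Split $\mathbb R^d$ into $p$ blocks, and let $d_s$ be the dimension left after deleting the $s$ largest. Allow $Q$ oracle calls for each partial gradient, computed to inverse-polynomial accuracy. For every partition and every $Q$ above a fixed polynomial in $d$, we prove that the best randomized procedure inflates the approximation error by a worst-case factor of
$$\min_{0\le s\le p}\Big\{1+s+\sqrt{d_s/\ln Q}\Big\},$$
up to factors polylogarithmic in $d$. Only oracle calls are counted. With sufficiently many equal blocks, achieving a constant factor takes $e^{\Omega(d)}$ calls for a single partial gradient.

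## 1 Introduction

We study the smoothing step of coordinate descent for a convex objective $f=h+g$, where $h$ is smooth and $g$ is not. Deng, Ho and Rangarajan [DHR13] assume approximations $g_\mu$ that have error at most $\delta\mu$ and partial gradients with Lipschitz constants $\beta_i/\mu$. The leading term of their iteration bound is proportional to $\sqrt\delta$. Their algorithm receives a smoothable function as input and then uses the partial gradients of its approximations. This raises a question: *if a function is block coordinate smoothable, can a comparably good smoothing be obtained from the function itself?*

For one block the answer is yes, because the Moreau envelope is optimal up to a constant and is evaluated by convex minimization. For many blocks we show that the answer is no, and we determine the trade-off between oracle calls and the loss in $\delta$ up to logarithmic factors. For $p$ equal blocks and a budget $Q$ above a fixed polynomial in $d$, the worst-case loss is $1+\min\{p,\sqrt{d/\ln Q}\}$ up to such factors. With a polynomial budget, the better of the Moreau envelope and Gaussian convolution is therefore nearly optimal for equal blocks. For larger budgets and unequal blocks we give a new smoother that attains the bound. Our hard functions have explicit good smoothings, which are easy to evaluate from their description but are hidden from the oracle.

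**Related Work:** Smoothing from an explicit representation goes back to [Nes05], and abstract smoothability to [BT12]. Coordinate versions appear in [DHR13] and [FR13]. Randomized smoothing is analyzed in [DBW12].

The closest work is that of Kornowski and Shamir [KS21]. They prove that smoothing Lipschitz functions in the Euclidean norm loses a factor of order $\sqrt{d/\ln Q}$, for smoothers that query near their input and satisfy a translation invariance condition. Their hard functions are necessarily nonconvex. We adapt their notion of a smoother and their idea of integrating its output along a path. Our lower bound concerns convex functions and needs neither restriction on the smoother.

In online learning, Gatmiry, Schneider and Jegelka [GSJ24] compute near-optimal regularizers, which are dual to smoothings, in time $\exp(O(d^2\log d))$. Their hardness result concerns verifying strong convexity. Hazan and Koren [HK16] show that learning with $N$ experts takes about $\sqrt N$ time even with an optimization oracle.

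Our proofs borrow three further tools: envelopes defined by suprema over martingales [Pis75, Bur81], reweighting Gaussian samples to evaluate a convolution at nearby points [BJL+19, CJJ+23], and maxima with decreasing offsets that hide their later pieces [Nem94].

## 2 Algorithm and Complexity Analysis

Write $\mathbb R^d=\mathcal X_1\times\dots\times\mathcal X_p$, where $d\ge2$ and the blocks have dimensions $n_1\ge\dots\ge n_p$. Put $d_s=\sum_{i>s}n_i$. Norms without subscripts are Euclidean. We apply the definition of [DHR13] to the convex function $g:\mathbb R^d\to\mathbb R$, at every $\mu>0$. Adding $h$ only adds its own block Lipschitz constants.

**Definition 1 (Block Coordinate Smoothing).** *Let $\delta>0$ and let $\mathbf B=(\beta_1,\dots,\beta_p)$ be positive. A $(\delta,\mathbf B)$-smoothing of $g$ is a family of differentiable functions $\{g_\mu\}_{\mu>0}$ such that:*

1. *$g_\mu(x)$ is nondecreasing in $\mu$;*
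2. *$g\le g_\mu\le g+\delta\mu$;*
3. *$\|\nabla_ig_\mu(x+v)-\nabla_ig_\mu(x)\|\le(\beta_i/\mu)\|v\|$ for all $x$, $i$ and $v\in\mathcal X_i$.*

*If such a family exists, $g$ is $(\delta,\mathbf B)$-smoothable.*

**Definition 2 (Smoother).** *An oracle call at $y$ returns $g(y)$ and $\partial g(y)$. A $Q$-query smoother is a randomized algorithm that knows $(\delta,\mathbf B)$, receives $(\mu,x,i)$, makes at most $Q$ calls, and outputs $z\in\mathcal X_i$. It has loss $\rho$ if every convex $(\delta,\mathbf B)$-smoothable $g$ has a $(\rho\delta,\mathbf B)$-smoothing $\{F_\mu\}$ such that, on all inputs,*
$$E\|z-\nabla_iF_\mu(x)\|\le\sqrt{\delta\beta_i}/d .$$
*Let $\rho(Q)$ be the infimum of the achievable losses.*

The functions $F_\mu$ need not be convex. Unbiased estimators with polynomial variance are covered, since they can be averaged.

Three rescalings preserve the loss and the accuracy requirement. Rescaling the blocks makes every $\beta_i=1$. Passing to $\gamma g$, with smoothing $\gamma g_{\gamma\mu}$, changes $\delta$ to $\gamma^2\delta$. Passing to $g(\mu\,\cdot)/\mu$ turns level $\mu$ into level $1$. Thus $\rho(Q)$ depends only on $Q$ and the partition. We take $\beta_i=1$ throughout, and $\delta=1$ until the lower bound.

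Suppose $M$ is the final value of a square-integrable martingale that starts at $0$ and takes finitely many steps, each within one block chosen from the past. The descent inequality for $g_\mu$ and the orthogonality of the increments give
$$Eg(x+M)\le g(x)+\mu+\frac{E\|M\|^2}{2\mu}\qquad(\mu>0).\tag{1}$$
In particular, $g(v)+g(-v)-2g(0)\le\sqrt8\|v\|$ for $v$ in a block. Using one oracle call, subtract a supporting affine function so that $g\ge g(0)=0$. Convexity then gives
$$g(x+v)-g(x)\le\lim_{t\to\infty}g(tv)/t\le\sqrt8\|v\|.$$
So we may assume that $g$ is $\sqrt8$-Lipschitz in each block, and add the affine function back at the end.

**An Example:** Since $g$ is $\sqrt{8p}$-Lipschitz, its Moreau envelope shifted up by $4p\mu$ has loss $4p$. For a standard Gaussian $Z$, the convolution $Eg(x+\sigma Z)$ has block Lipschitz constants $\sqrt8/\sigma$. By (1) its error is at most $\sigma\sqrt{2d}$, so its loss is $4\sqrt d$. Both smoothers need only polynomially many calls.

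**Smoothing Algorithm:** Our smoother also starts with a Gaussian convolution, but uses it for a different purpose. With $Q$ samples, the convolution can be learned on a whole ball of radius about $\sigma\sqrt{\ln Q}$. A martingale envelope, which depends almost entirely on such a ball, then supplies the smoothness. The largest blocks are left to a Moreau envelope.

Fix $s$. Let $\mathcal Y$ be the span of the first $s$ blocks and $\mathcal Z$ the span of the others. Call a finite martingale *admissible* if it starts at $0$ and its increments are $\pm v_t$ with fair independent signs, where $v_t$ depends on the past, lies in a single block of $\mathcal Z$, and satisfies $\|v_t\|\le1$. With $Z$ standard Gaussian on $\mathcal Z$, define
$$u(x)=Eg(x+\sigma Z),\qquad V(x)=\sup_M E\big[u(x+M)-\|M\|^2\big],\tag{2}$$
$$F(x)=\min_{y\in\mathcal Y}\big\{V(x+y)+\|y\|^2\big\}+2s.\tag{3}$$
The supremum is over final values of admissible martingales. Let $V_j$ be the same supremum restricted to $\|M\|\le4j$.

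> **Algorithm 1: Black-Box Block Coordinate Smoothing (one level)**
>
> **Input:** an oracle for $g$, a point $x$, a block $i$, a budget $Q$, and $s$.
>
> Set $\eta=cd^{-11}$ for a small absolute constant $c$. Set $j=\lceil\log_4(3/\eta)\rceil$, $R=4j$ and $\sigma=R\sqrt{6/\ln Q}$.
>
> 1. To estimate $V(x')$, query $g$ at samples $x'+\sigma Z$. Reweight them to estimate $u(x'+z)$ for all $z\in\mathcal Z$ with $\|z\|\le R$. Evaluate $V_j(x')$ with these estimates.
> 2. To estimate a value of $F$, solve (3) by stochastic gradient descent, using step 1.
>
> **Output:** forward differences of $F$ at $x$ in the coordinates of block $i$.

**Theorem 1** *There is an absolute constant $C$ such that, for every partition of $\mathbb R^d$ with $d\ge2$ and every $Q\ge d^C$,*
$$\frac{\Phi}{2500\log_2^2(2\Phi)}\le\rho(Q)\le C\,\Phi\ln d,\qquad\text{where}\quad\Phi=\min_{0\le s\le p}\Big\{1+s+\sqrt{\frac{d_s}{\ln Q}}\Big\}.$$
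*The upper bound is attained with convex $F_\mu$.*

For equal blocks the expression in braces is concave in $s$, so $\Phi=1+\min\{p,\sqrt{d/\ln Q}\}$. A constant loss forces $\Phi=O(1)$, and hence $Q=e^{\Omega(d)}$ once $p$ exceeds a constant depending on that loss. By comparison, cutting plane methods minimize $g$ over a ball to relative accuracy $\varepsilon$ with $O(d\ln(1/\varepsilon))$ calls.

In the proofs we write $\Lambda=\ln Q$.

**Proof of the Upper Bound:** The main point is that the envelope $V$ is both accurate and local.

**Lemma 1** *We have $u\le V\le u+1$, and $0\le V-V_j\le4^{-j}$ for all $j\ge0$.*

*Proof.* Averaging (1) with $\mu=1$ over $Z$ gives
$$E\big[u(x+M)-\|M\|^2\big]\le u(x)+1-\tfrac12E\|M\|^2.\tag{4}$$
Together with the choice $M=0$, this proves the first claim. Put $b_j=\sup_x(V-V_j)(x)$. Since $V_0=u$, we have $b_0\le1$.

Take a martingale whose payoff in (2) is at least $V(x)-\zeta$, where $0<\zeta\le1/8$. By (4), $E\|M\|^2\le2+2\zeta\le9/4$. Let $Y$ be its value when its norm first exceeds $3$, or its final value if that never happens. Then $\|Y\|\le4$ and
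$$\Pr(\|Y\|>3)\le E\|M\|^2/9\le1/4.$$
If $\|Y\|\le3$, the payoff is $u(x+Y)-\|Y\|^2$. Otherwise its conditional expectation is at most $V(x+Y)-\|Y\|^2$, by orthogonality. Therefore
$$V(x)-\zeta\le E\big[V_j(x+Y)-\|Y\|^2\big]+b_j/4\le V_{j+1}(x)+b_j/4 .$$
The last inequality follows by continuing $Y$ with nearly optimal martingales for $V_j$. Letting $\zeta\to0$ gives $b_{j+1}\le b_j/4$. ∎

*Error and smoothness.* The functions $u$, $V$ and $F$ are convex and $\sqrt8$-Lipschitz in each block. By Jensen's inequality and (1), $g\le u\le g+\sigma\sqrt{2d_s}$. Since $V$ is $\sqrt{8s}$-Lipschitz along $\mathcal Y$, we have $V\le F\le V+2s$. Hence
$$g\le F\le g+\Gamma,\qquad \Gamma=1+2s+\sigma\sqrt{2d_s}.$$

Let $v$ lie in a block of $\mathcal Z$, with $\|v\|\le1$. Starting a martingale with the step $\pm v$ shows that
$$V(x+v)+V(x-v)-2V(x)\le2\|v\|^2 .$$
The function $F$ inherits this inequality, by keeping the minimizer $y$ in (3) fixed. It also satisfies it for $v\in\mathcal Y$, by replacing $y$ with $y\mp v$. A convex function with these second-difference bounds is differentiable, and its partial gradients have block Lipschitz constant $2$.

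Given $\mu$, let $\nu$ be the integer power of two in $[2\mu,4\mu)$. Construct $F$ for $g(\nu\,\cdot)/\nu$ and set $F_\mu=\nu F(\cdot/\nu)+\Gamma\nu$. Its block Lipschitz constants are at most $2/\nu\le1/\mu$, and
$$g+\Gamma\nu\le F_\mu\le g+2\Gamma\nu.$$
These bounds make the family monotone in $\mu$, with loss $8\Gamma$. Since $R=O(\ln d)$, the best $s$ gives $\Gamma=O(\Phi\ln d)$. The rescaling does not change gradient errors, so it remains to count the calls needed for $\nabla_iF$.

*Estimating $V$.* For $z\in\mathcal Z$ put $w_z=\exp(\langle Z,z\rangle/\sigma-\|z\|^2/(2\sigma^2))$. Then
$$u(x+z)=g(x)+E\big[(g(x+\sigma Z)-g(x))\,w_z\big].$$
We have $Ew_z^4=e^{6\|z\|^2/\sigma^2}$. For $\|z\|\le R$, Cauchy–Schwarz bounds the second moment of the integrand by
$$8p\sigma^2(d+2)\,e^{3R^2/\sigma^2}\le d^{O(1)}\sqrt Q.$$
An average of $d^{O(1)}\sqrt Q$ samples is therefore within $\eta/6$ of its mean with probability at least $3/4$.

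Cover the ball $\|z\|\le R$ by a net of radius $\eta/(6\sqrt{8d})$ and size $e^{O(d\ln d)}$. At each net point take the median of $O(d\ln d)$ independent averages. The same oracle calls serve all net points. Extending to the ball by nearest net points, we obtain $u(x+\cdot)$ with uniform error $\eta/3$, except with probability $\eta/(3\Gamma)$. By Lemma 1, substituting this estimate into $V_j(x)$ gives $V(x)$ within $2\eta/3$. After truncation to $[g(x),g(x)+\Gamma]$, the expected error is at most $\eta$.

*Estimating $\nabla_iF$.* The objective in (3) has its minimizer in the ball of radius $\sqrt{2d}$ and is $O(\sqrt d)$-Lipschitz on the ball of radius $3\sqrt d$. Averaging it over a cube of half-width $t\le1$ changes it by $O(dt)$ on the smaller ball. Each partial derivative of the average is the mean of a difference quotient between opposite faces of the cube.

Compute sampled quotients from our estimates of $V$, and truncate them at the Lipschitz bound. This gives stochastic gradients with norm $O(d)$ and bias $O(d\eta/t)$. After $n$ steps, projected stochastic gradient descent with averaging has expected suboptimality
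$$O\big(d^{3/2}(n^{-1/2}+\eta/t)+dt\big).$$
Take $t=\sqrt\eta$ and $n=\lceil1/\eta\rceil$. One more estimate of $V$ then gives $F(x)$ with expected error at most $\eta'=O(d^{3/2}\sqrt\eta)$. Forward differences with step $\sqrt{\eta'}$ give $\nabla_iF(x)$ with expected error at most $3d\sqrt{\eta'}=O(d^{7/4}\eta^{1/4})$, which is at most $1/d$ for small $c$.

The total number of calls is $d^{O(1)}\sqrt Q$. This is at most $Q$ when $Q\ge d^C$. ∎

**Proof of the Lower Bound:** For a set $S$ of coordinates and an integer $k\ge1$, define
$$P(S,k)=\{w:\operatorname{supp}w\subseteq S,\ \|w\|_\infty\le1,\ \|w\|^2\le k\},\qquad\|y\|_{S,k}=\max_{w\in P(S,k)}\langle w,y\rangle .$$
The next lemma says that one such body hides a body with twice its squared radius, supported on a random subset.

**Lemma 2** *Let $0<\epsilon\le1/4$, and let $S'$ keep each element of $S$ independently with probability $\frac12-\epsilon$. For every fixed $y$,*
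$$\Pr\big(\|y\|_{S',2k}>\|y\|_{S,k}\big)\le e^{-\epsilon^2k}.$$

*Proof.* Put $H_\lambda(t)=\max_{|w|\le1}(wt-\lambda w^2/2)$. By Lagrange duality,
$$\|y\|_{S,k}=\min_{\lambda\ge0}\Big\{\sum_{j\in S}H_\lambda(|y_j|)+\lambda k/2\Big\}.$$
If $\lambda=0$ is optimal, then $\|y\|_{S,k}=\sum_{j\in S}|y_j|$ and the event is empty. Otherwise rescale $y$ so that $\lambda=1$ is optimal.

Let $\theta=(1-\epsilon)/2$. For $W\in\{0,1\}$ and $t\ge0$,
$$WH_\theta(t)-H_1(t)\le\frac{\min(t,1)^2}{2\theta}(W-\theta).$$
For $t\le1$ this follows from $H_1(t)=t^2/2$ and $H_\theta(t)\le t^2/(2\theta)$. For $t\ge1$ the left side is nonincreasing, since $H_1$ has slope $1$ and $H_\theta$ is $1$-Lipschitz.

Let $W_j$ indicate $j\in S'$, and put $\alpha_j=\min(|y_j|,1)^2$. Using the multiplier $\theta$ for $S'$ gives
$$\|y\|_{S',2k}-\|y\|_{S,k}\le\frac1{2\theta}\sum_{j\in S}\alpha_j(W_j-\theta)-\frac{\epsilon k}2 .$$
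So the event requires the sum to exceed $\theta\epsilon k$. By Hoeffding's lemma,
$$Ee^{4\epsilon\alpha_j(W_j-\theta)}\le e^{-2\epsilon^2\alpha_j+2\epsilon^2\alpha_j^2}\le1.$$
Markov's inequality bounds the probability by $e^{-4\theta\epsilon^2k}\le e^{-\epsilon^2k}$. ∎

*Parameters.* We always have $\rho(Q)\ge1$. Indeed, the function $\sqrt2|x_1|$ of one coordinate has a Huber smoothing with $\delta=1$, and the step $\pm\sqrt2\mu$ from $0$ rules out any smaller $\delta$.

Let $J=\lceil\log_2\Phi\rceil\ge1$. We may thus assume $\Phi\ge34J$, and also $Q\ge d^4$. Set
$$\epsilon=\frac1{4J},\qquad k=\lceil32J^2\Lambda\rceil\le33J^2\Lambda,$$
and let $m=2^\ell\ge2$ be the largest power of two not exceeding $\Phi/(17J)$. Then $\ell+1\le J$ and $e^{-\epsilon^2k}\le Q^{-2}$.

There are $m$ disjoint *groups* of blocks, each of dimension at least $mk$. To see this, let $s$ count the blocks of dimension at least $mk$. If $s\ge m$, we are done. Otherwise $\sqrt{d_s/\Lambda}\ge\Phi-m\ge\Phi/2$, so $d_s\ge2m^2k$. Greedily collecting the remaining blocks gives $m$ groups with dimensions in $[mk,2mk)$. In particular, $d\ge m^2k\ge128$. Number the coordinates group by group. The hard function will ignore all other coordinates.

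*The hard function.* Make the groups, in order, the leaves of a complete binary tree of depth $\ell$. Each node $v$ receives a set $S_v$ of coordinates, and the root receives all coordinates of all groups.

We visit the $N=2m-1$ nodes depth first. We maintain a list, initially containing the root, and a vector $c$, initially zero. Each step removes the first node $v$ of the list.

- If $v$ is internal, keep each coordinate of $S_v$ independently with probability $\frac12-\epsilon$. Pass each kept coordinate to the child whose subtree contains its group. Put both children at the front of the list, left child first.
- If $v$ is a leaf, set $c_j$ to an independent fair sign for each of the first $\min(k,|S_v|)$ coordinates $j\in S_v$.

After $r$ steps, let $c^r$ be the vector and let $D_r$ be the Minkowski sum of the sets $P(S_v,k)$ over the list, with $D_N=\{0\}$. Define
$$\phi_r(x)=\max_{w\in c^r+D_r}\langle w,x\rangle,\qquad g(x)=\max_{0\le r\le N}\{\phi_r(x)-r/N\}.\tag{5}$$
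Each group either is a finished leaf or lies in the subtree of exactly one listed node. Hence every point of $c^r+D_r$ has entries in $[-1,1]$ and squared norm at most $k$ on each group. In particular, $g$ is convex and $1$-Lipschitz in each coordinate. The list has at most $\ell+1$ nodes, so $\|w\|^2\le(\ell+1)k$ on $D_r$.

**Lemma 3** *Every realization of $g$ is $(\delta,\mathbf 1)$-smoothable with $\delta=3(\ell+1)k$.*

*Proof.* Put
$$\psi_r(x)=\langle c^r,x\rangle-\frac rN+\max_{w\in D_r}\big\{\langle w,x\rangle+\mu\big((\ell+1)k-\|w\|^2\big)\big\},\qquad g_\mu=2k\mu\ln\sum_{r=0}^Ne^{\psi_r/(2k\mu)}.$$
The function $g_\mu$ is convex and nondecreasing in $\mu$, and
$$0\le g_\mu-g\le(\ell+1)k\mu+2k\mu\ln(2m)\le\delta\mu .$$
Each $\nabla\psi_r$ lies in $c^r+D_r$ and is $1/(2\mu)$-Lipschitz. For $v$ in a block, it follows that $|\langle\nabla\psi_r,v\rangle|\le\sqrt k\|v\|$. Let $\pi_r$ be the probabilities proportional to $e^{\psi_r(x)/(2k\mu)}$. Hoeffding's lemma gives
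$$g_\mu(x+v)-g_\mu(x)\le2k\mu\ln\sum_r\pi_re^{\langle\nabla\psi_r(x),v\rangle/(2k\mu)}+\frac{\|v\|^2}{4\mu}\le\langle\nabla g_\mu(x),v\rangle+\frac{\|v\|^2}{2\mu}.$$
With convexity, this is condition 3 of Definition 1. ∎

*A path along which $g$ grows.* Let $a=c^N$ and $T=\|a\|^2=\sum_j|a_j|$. Then $g(0)=0$ and $g(a)\ge T-1$.

For a leaf $v$, the size $X=|S_v|$ is binomial with mean at least $mk(\frac12-\epsilon)^\ell\ge k/2$. Since $\min(k,X)\ge k(1-(1-1/k)^X)$, we get $E\min(k,X)\ge k(1-e^{-1/2})\ge k/3$. Thus
$$ET\ge mk/3.\tag{6}$$

Take a $Q$-query smoother with loss $\rho$ for the class in Lemma 3. Let $F$ now denote its approximation $F_1$ of $g$, and put $\Delta=\rho\delta$. We will show that $\Delta\ge mk/24$, so we may assume $\Delta\le d$.

Write $x^j=(a_1,\dots,a_j,0,\dots,0)$. Smoothness along each coordinate gives
$$T-1-\Delta\le F(a)-F(0)\le\sum_ja_j\,\partial_jF(x^{j-1})+T/2.\tag{7}$$
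A step of length $2$ along a coordinate lowers $F$ by at most $2+\Delta$. The descent inequality therefore gives $|\partial_jF|\le2+\Delta/2\le d$.

Run the smoother at level $1$ and point $x^{j-1}$, on the block containing $j$. Let $z_j$ be coordinate $j$ of its output, truncated to $[-d,d]$. Since $\delta\le3mk\le3d/2$, for every realization of the construction we have
$$E|z_j-\partial_jF(x^{j-1})|\le\sqrt\delta/d\le1/4,\tag{8}$$
where the expectation is over the smoother's coins.

*The smoother cannot predict the next sign.* Fix $j$, and suppose its leaf is visited in step $r+1$. The order of visits is deterministic. Let $g^r$ be the maximum in (5) over indices at most $r$. Define $\tilde z_j$ in the same way as $z_j$, with the same input and coins, but with the oracle for $g^r$. None of $g^r$, $x^{j-1}$ and $|a_j|$ depends on the sign drawn for coordinate $j$. Hence $E[a_j\tilde z_j]=0$.

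Every query $y$ of this second run is determined by the coins and the first $r+1$ steps of the construction. Consider a step $t\ge r+1$.

- If it visits a leaf $v$, as step $r+1$ does, then $\phi_t\le\phi_{t-1}$ everywhere, because the new sign vector belongs to $P(S_v,k)$.
- If it visits an internal node, the bodies of the two children sum to a subset of $P(S',2k)$, where $S'$ is the kept set. Conditionally on the earlier steps and the coins, Lemma 2 gives $\phi_t(y)\le\phi_{t-1}(y)$ except with probability $Q^{-2}$.

Take a union bound over queries and steps. Except with probability $N/Q$, every query satisfies $\phi_t(y)-t/N<\phi_r(y)-r/N$ for all $t>r$. In that case $g=g^r$ in a neighborhood of every query, and by induction the two runs coincide. Since $N\le d$,
$$\sum_jE|z_j-\tilde z_j|\le d\cdot2d\cdot N/Q\le1.$$
Together with (8), this gives
$$E\sum_ja_j\,\partial_jF(x^{j-1})\le ET/4+1.$$
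Now (6) and (7) yield $\Delta\ge ET/4-2\ge mk/12-2\ge mk/24$, because $mk\ge64$. Finally, $m>\Phi/(34J)$ and $J\le\log_2(2\Phi)$, so
$$\rho=\frac\Delta\delta\ge\frac m{72(\ell+1)}\ge\frac\Phi{2500\log_2^2(2\Phi)}.\qquad∎$$

The same proof applies to any oracle whose answer depends only on $g$ near the query. It also covers an exact proximal oracle: since $g\ge g^r$, a proximal point of $g^r$ at which the two functions agree is also the proximal point of $g$.

## 3 Conclusion

We have determined, up to logarithmic factors, the worst-case loss incurred when a block coordinate smoothing is evaluated through an oracle, for every partition and every budget above a fixed polynomial. A loss $\rho$ multiplies the leading term of the iteration bound of [DHR13] by $\sqrt\rho$. Access to the approximations is therefore a stronger assumption than their existence. Our lower bound concerns smoothing and does not restrict methods that minimize $f$ by other means. Our upper bound counts oracle calls and does not bound the arithmetic needed to evaluate $V_j$. It remains open whether the same trade-off can be achieved in running time, and which of the logarithmic factors are necessary.
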